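\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Stochastic bridges generated by minimum-energy feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bridges of a controllable linear system are generated by the feedback that steers the noiseless system with minimum energy. We study the converse for time-varying, possibly degenerate, diffusions on $\R^n$ that satisfy H\"ormander's condition and standard bounds on their smooth coefficients. The noise is assumed to be additive, scalar, or bracket generating. It is shown that if minimum-energy feedback generates the bridges between all end-points and on all subintervals, at a single noise intensity, then the diffusion is linear in suitable coordinates. The same conclusion holds if the feedback that generates these bridges is the same at two different intensities. For additive noise the drift must be affine in the given coordinates. No regularity of the optimal cost is assumed.
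\end{abstract}

\section{Introduction}

It has been known since the 1950s that the optimal regulator of a linear system may be designed as if there were no noise \cite{Simon}. This is the principle of certainty equivalence. Chen and Georgiou \cite{CG} showed that it extends to conditioned processes (see also \cite{DH}). For instance, a randomly accelerated particle that is conditioned to be at rest at the origin at time $1$ obeys
\[
dx=v\,dt,\qquad dv=-\Big(\frac{6x}{(1-t)^2}+\frac{4v}{1-t}\Big)dt+\sqrt\e\,dw .
\]
The force in this stochastic differential equation (SDE) does not depend on $\e$. It is the one that brings the noiseless particle to the same state with the least energy. The corresponding statement holds for every controllable linear time-varying system.

This raises the question of which other diffusions have bridges that can be computed from a deterministic control problem. For nonlinear systems, deterministic control provides approximations when the noise is small \cite{Fleming} or the time is short \cite{PP}, and linear bridges provide proposals that are then reweighted \cite{DH,BMS}. Herein we determine when no correction is needed. Under H\"ormander's condition and bounds on the coefficients, and for noise that is additive, scalar, or bracket generating, we show that the construction in \cite{CG} is exact for all end-points only if the system is linear in suitable coordinates. The third class contains all non-degenerate diffusions with such coefficients.

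A related question in mathematical physics is when the semiclassical formula of Van Vleck is exact \cite{VV,Dowker}. The closest rigidity result that we know is due to Carron and Tewodrose \cite{CT}: a complete metric measure space whose symmetric heat kernel equals $(4\pi t)^{-\alpha/2}e^{-d^2/4t}$ is Euclidean. They allow non-smooth spaces, but there is no drift and the prefactor is prescribed. Like them, we use an identity for the Laplacian of the cost together with Liouville-type theorems. Our difficulty is that the hypothesis involves only the directions of the noise, while the other directions may be reached through arbitrarily long brackets with the drift. In fact, the resulting differential identities have nonlinear local solutions (Section~\ref{sec:ex}). We exclude these by letting the noise intensity tend to infinity and by a monotonicity argument based on controllability.

We first state the result and show that certainty equivalence passes from one noise intensity to all others. We then treat bracket-generating noise, scalar noise and additive noise. These correspond, respectively, to the Brownian bridge, the Ornstein-Uhlenbeck bridge and the general linear bridge.

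\section{The bridge for a nonlinear system}

We consider the Stratonovich SDE
\begin{equation}\label{eq:sde}
d\xi=f(t,\xi)\,dt+\sqrt\e\,g(t,\xi)\circ dw,\qquad 0\le t\le 1,
\end{equation}
on $\R^n$, where $g=[g_1,\dots,g_m]$ and $w$ is an $m$-dimensional Wiener process. Set
\[
Y=\partial_t+f\cdot\nabla,\qquad X_i=g_i\cdot\nabla,\qquad \Delta=\textstyle\sum_i X_i^2 ,
\]
and write $XF$ for the vector with entries $X_iF$. We assume throughout:
\begin{itemize}
\item[(H1)] $f$ and $g$ are smooth on $\R\times\R^n$, and $g$ and $f_x=\partial f/\partial x$ are bounded together with all their derivatives.
\item[(H2)] $Y,X_1,\dots,X_m$ and their iterated brackets span $\R^{1+n}$ at every point.
\end{itemize}
On functions of $(s,x;t,y)$, the operators $Y,X_i,\Delta$ act on $(s,x)$, and $\bar Y,\bar X_i,\bar\Delta$ denote the same operators acting on $(t,y)$. The flow of $f$ from time $s$ to time $t$ is $\varphi_{t,s}$.

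\subsection{Statistics of the bridge}

By H\"ormander's theorem \cite{Hormander,CM}, \eqref{eq:sde} has a transition density $p^\e(s,x;t,y)$ that is smooth for $s<t$. It satisfies the Kolmogorov equations
\begin{equation}\label{eq:kolm}
\big(Y+\tfrac\e2\Delta\big)p^\e=0,\qquad
(\bar Y+\dv f)p^\e=\tfrac\e2\textstyle\sum_jL_j^2p^\e,\qquad L_j=\bar X_j+\dv g_j .
\end{equation}
We write $p^\e>0$ if it is positive for all $x,y$ and $0\le s<t\le1$. In this case Doob's transformation shows that the bridge ending at $(t,y)$ is generated by
\[
d\xi=\big(f+g\,k^\e(r,\xi;t,y)\big)dr+\sqrt\e\,g\circ dw,\qquad k^\e=\e X\log p^\e .
\]
We call $k^\e$ the \emph{bridge feedback}.

\subsection{Optimal control and SDE representation}

Now consider the noiseless system
\begin{equation}\label{eq:ode}
\dot\xi=f(r,\xi)+g(r,\xi)u,
\end{equation}
and let $V(s,x;t,y)\in[0,\infty]$ be the infimum of $\frac12\int_s^t|u|^2dr$ subject to $\xi(s)=x$ and $\xi(t)=y$. By weak compactness, $V$ is lower semicontinuous and the infimum is attained when finite. It vanishes when $y=\varphi_{t,s}(x)$. We say that $k$ is a \emph{minimum-energy feedback} if, for all $x,y$ and $0\le s<t\le1$, the control $u=k(r,\xi;t,y)$ steers \eqref{eq:ode} from $(s,x)$ to $(t,y)$ with energy $V(s,x;t,y)<\infty$.

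\begin{thm}\label{thm:main}
Assume (H1), (H2), and that the noise is
\begin{itemize}
\item[(a)] additive, i.e., $g=B(t)$; or
\item[(b)] scalar, i.e., $m=1$; or
\item[(c)] bracket generating, i.e., the $X_i$ and their iterated brackets span $\R^n$ at every $(t,x)$.
\end{itemize}
Then the following are equivalent.
\begin{itemize}
\item[(i)] For some $\e_1>0$, $p^{\e_1}>0$ and $k^{\e_1}$ is a minimum-energy feedback.
\item[(ii)] For some $\e_1\ne\e_2$, $p^{\e_1}>0$, $p^{\e_2}>0$ and $k^{\e_1}=k^{\e_2}$.
\item[(iii)] There is a smooth family of diffeomorphisms $z=\zeta(t,x)$ of $\R^n$, $0\le t\le1$, that transforms $Y$ and $\Delta$ into those of a linear system $dz=A(t)z\,dt+\sqrt\e\,\tilde B(t)\,dw$.
\end{itemize}
In case (a) these conditions hold if and only if $f(t,\cdot)$ is affine for all $t\in[0,1]$.
\end{thm}

That (iii) implies (i) and (ii) is the result of \cite{CG}. Indeed, $V$ depends only on $f$ and $gg^\top$, and the Gramians $G$ of the linear system are invertible since it has a density. In the coordinates $z$ this density is $\det(2\pi\e G)^{-1/2}e^{-V/\e}$, so that $k^\e=-XV$ for all $\e$.

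For the converse we work with $0<s<t\le1$. It suffices to find, for times in $(0,1)$, coordinates in which the drift is affine and $\Delta=\sum\alpha_{ij}(t)\partial_i\partial_j$. A further affine change then removes the drift. The resulting coordinates are constant along the flow of $f$, so they extend smoothly to $[0,1]$, and $\Delta$ keeps its form by continuity.

The following observation will be used repeatedly, at both end-points.

\begin{lemma}\label{lem:mono}
Let $F$ be smooth on $I\times\R^n$, for an interval $I\subset[0,1]$, with $XF=0$. If $YF=0$, then $F$ is constant. If $V$ is finite everywhere, and either $YF\ge0$ everywhere or $YF\le0$ everywhere, then $F$ depends on time only.
\end{lemma}
\begin{IEEEproof}
The first claim follows from (H2). If $YF\ge0$, then $F$ does not decrease along any trajectory of \eqref{eq:ode}. Hence $F(s,x)\le F(s',x')$ for all $x,x'$ and $s<s'$. Let $s'\downarrow s$ and exchange $x$ and $x'$. If $YF\le0$, consider $-F$.
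\end{IEEEproof}

We also recall what dynamic programming gives \emph{when $V$ is finite and smooth}. Put
\[
\mu=\nabla_yV,\qquad \eta=\bar XV,\qquad N=\partial\mu/\partial x .
\]
Comparison with constant controls gives $YV\ge\frac12|XV|^2$ and $\bar YV\le-\frac12|\eta|^2$. Along a minimizer equality holds, and $u(r)=-XV(r,\xi(r);t,y)=\eta(s,x;r,\xi(r))$. Hence minimizers are unique and
\begin{equation}\label{eq:HJ}
YV=\tfrac12|XV|^2,\qquad \bar YV=-\tfrac12|\eta|^2,\qquad Y\mu=\textstyle\sum_i(X_iV)X_i\mu ,
\end{equation}
where the third equation is the $y$-gradient of the first. The costate $\lambda(r)=-\nabla_xV(r,\xi(r);t,y)=\mu(s,x;r,\xi(r))$ satisfies
\begin{equation}\label{eq:adj}
\dot\lambda=-\Big(f_x+\textstyle\sum_iu_i\,\partial g_i/\partial x\Big)^{\!\top}\lambda,\qquad u=g^\top\lambda .
\end{equation}
Solving \eqref{eq:ode} and \eqref{eq:adj} backwards recovers $x$ as a smooth function of $(y,\mu)$. Thus $x\mapsto\mu$ is injective and $N$ is invertible.

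\section{Changing the intensity of the noise}

In this section we use only (H1) and (H2).

\subsection{Regularity of the optimal cost}

\begin{lemma}\label{lem:smooth}
If (i) holds, then $V$ is smooth and $XV=-k^{\e_1}$.
\end{lemma}
\begin{IEEEproof}
Fix $(t,y)$, write $k=k^{\e_1}$, and let $F=e^{-V}$, a positive bounded Borel function of $(s,x)$. For any smooth feedback $v$, the quantity $F\exp(-\frac12\int|v|^2)$ does not increase along the flow of $Y+v\cdot X$. By (i) it is constant when $v=k$. Thus, in the sense of distributions,
\[
(Y+v\cdot X)F\le\tfrac12|v|^2F,
\]
with equality for $v=k$. Taking $v=k+\theta e_i$ and letting $\theta\to0$ from either side gives
\[
X_iF=k_iF,\qquad YF=-\tfrac12|k|^2F .
\]
If $Z_jF=\alpha_jF$ for $j=1,2$, then $[Z_1,Z_2]F=(Z_1\alpha_2-Z_2\alpha_1)F$. Hence, by (H2), $dF=-F\omega$ for a one-form $\omega$ in $(s,x)$ whose coefficients are smooth in $(s,x;t,y)$. Therefore $F$ agrees almost everywhere with a smooth function. This function solves a linear differential equation along every curve, so it never vanishes. We write it as $e^{-\tilde V}$.

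By (H2) and Krener's theorem \cite{Krener74}, the set of space-time points reachable from $(s,x)$ with $|u|\le1$ has interior points arbitrarily close to $(s,x)$. So does the set of points from which $(s,x)$ is reachable. Choose $(s',x')$ in the first set and $(s'',x'')$ in the second, at which $V=\tilde V$. Then
\[
\tilde V(s'',x'')-\tfrac12(s-s'')\le V(s,x)\le\tilde V(s',x')+\tfrac12(s'-s),
\]
and in the limit $V(s,x)=\tilde V(s,x)$. Finally, $V$ is the integral of $\omega$ along the segment from $(s,\varphi_{s,t}(y))$ to $(s,x)$, so it is smooth in all variables.
\end{IEEEproof}

\subsection{Statistics at all intensities}

If $X\ell=0$ and $q^\e=e^{\ell-U/\e}$, a direct computation gives
\begin{equation}\label{eq:wkb}
\big(Y+\tfrac\e2\Delta\big)q^\e=\Big[\big(Y\ell-\tfrac12\Delta U\big)-\tfrac1\e\big(YU-\tfrac12|XU|^2\big)\Big]q^\e .
\end{equation}

\begin{lemma}\label{lem:all}
Let $U,\ell$ be smooth functions of $(s,x;t,y)$ with
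\begin{equation}\label{eq:three}
X\ell=0,\qquad Y\ell=\tfrac12\Delta U,\qquad YU=\tfrac12|XU|^2 .
\end{equation}
Suppose that, for some $\e_1,\e_2>0$, we have $q^\e\le p^{\e_1}+p^{\e_2}$ for all $\e$ in a nonempty open interval. Then, for every $\e>0$, the ratio $p^\e/q^\e$ does not depend on $(s,x)$.
\end{lemma}
\begin{IEEEproof}
Let $P^\e_{s,t}$ be the transition operator. First take $\e$ in the given interval and a nonzero continuous $\phi\ge0$ with compact support. By \eqref{eq:wkb}, $h(s,x)=\int q^\e(s,x;t,y)\phi(y)dy$ solves the backward equation, and
\[
0<h(r,\cdot)\le P^{\e_1}_{r,t}\phi+P^{\e_2}_{r,t}\phi .
\]
Since $h$ is bounded, It\^o's formula gives $h(s,\cdot)=P^\e_{s,r}h(r,\cdot)$ for $s<r<t$. Along a sequence $r\uparrow t$, $h(r,\cdot)$ has a weak$^*$ limit $h_*$ in $L^\infty$, with $0\le h_*\le2\phi$. By Scheff\'e's lemma $p^\e(s,x;r,\cdot)\to p^\e(s,x;t,\cdot)$ in $L^1$. Therefore, for all $(s,x)$,
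\[
\int q^\e(s,x;t,y)\phi(y)\,dy=\int p^\e(s,x;t,y)h_*(y)\,dy .
\]
In particular $h_*\ne0$. Cross-multiply this identity for two starting points, divide by $\int\phi\int h_*$, and shrink the support of $\phi$ to a point $y$. This shows that $p^\e/q^\e$ is the same at the two starting points. Hence
\begin{equation}\label{eq:cont}
\e X_ip^\e+(X_iU)p^\e=0
\end{equation}
for $\e$ in the interval.

We now continue \eqref{eq:cont} analytically. Under (H1), the standard moment bounds for stochastic flows \cite{Kunita} show that $P^\e_{s,t}$ acts continuously on the Schwartz space. Fix $\e_0>0$ and $t$. For continuous Schwartz-valued functions $h(s)$ define
\[
\|h\|^2=\sup_{0\le s\le t}\|h(s)\|_{L^2}^2+\int_0^t\|Xh(s)\|_{L^2}^2ds,\qquad
(Rh)(s)=\tfrac12\int_s^tP^{\e_0}_{s,r}\Delta h(r)\,dr .
\]
Then $(Y+\frac{\e_0}2\Delta)Rh=-\frac12\sum_iX_i(X_ih)$. Multiply by $Rh$ and integrate by parts. Since $\dv f$ and $\dv g_i$ are bounded, Gronwall's lemma gives $\|Rh\|\le C\|h\|$. In the same way, for a Schwartz function $\phi$, $h^\e(s)=P^\e_{s,t}\phi$ satisfies $\|h^\e\|\le C_\e\|\phi\|_{L^2}$. Duhamel's formula reads $h^\e=h^{\e_0}+(\e-\e_0)Rh^\e$, so that
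\[
h^\e=\textstyle\sum_{j\ge0}(\e-\e_0)^jR^jh^{\e_0}
\]
for $\e$ near $\e_0$. Thus $P^\e_{s,t}$ is real analytic in $\e>0$ as a bounded operator on $L^2$. A test function $\chi(x,y)$ is the kernel of a trace class operator, so $\iint p^\e\chi\,dx\,dy$ is real analytic as well. Hence \eqref{eq:cont} holds for all $\e>0$.

This means that $X(p^\e/q^\e)=0$. As $p^\e$ and $q^\e$ both solve the backward equation, also $Y(p^\e/q^\e)=0$, and Lemma~\ref{lem:mono} applies.
\end{IEEEproof}

\begin{prop}\label{prop:all}
Under (H1) and (H2), conditions (i) and (ii) are equivalent. If they hold, then $V$ is finite and smooth, and there are smooth functions $a=e^{\ell(s,x;t,y)}$ and $\psi(t,y)$ and constants $c_\e>0$ such that
\begin{gather}
p^\e=c_\e\,e^{(\e-\e_1)\psi}\,a\,e^{-V/\e}\quad\text{for all }\e>0,\label{eq:form}\\
X\ell=0,\qquad Y\ell=\tfrac12\Delta V,\qquad \tfrac12\textstyle\sum_jL_j^2a=(\bar Y\psi)\,a .\label{eq:amp}
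\end{gather}
\end{prop}
\begin{IEEEproof}
Under (i) take $U=V$ and $\ell=\log p^{\e_1}+V/\e_1$. Lemma~\ref{lem:smooth}, \eqref{eq:HJ} and \eqref{eq:wkb} give \eqref{eq:three}. Since $q^\e\le p^{\e_1}$ for $\e<\e_1$, Lemma~\ref{lem:all} applies.

Under (ii) define $U$ and $\ell$ by $\log p^{\e_j}=\ell-U/\e_j$, $j=1,2$. Then $X\ell=0$, and \eqref{eq:wkb} at the two intensities gives \eqref{eq:three}. For intermediate $\e$, $q^\e$ is a weighted geometric mean of $p^{\e_1}$ and $p^{\e_2}$, so Lemma~\ref{lem:all} applies again. By the large deviation principle for \eqref{eq:sde} \cite{FW},
\[
V(s,x;t,y)=-\lim_{\delta\to0}\limsup_{\e\to0}\e\log\int_{|y'-y|<\delta}p^\e(s,x;t,y')\,dy' .
\]
With Lemma~\ref{lem:all} this gives $V(s,x)=V(s',x')+U(s,x)-U(s',x')$ for each fixed $(t,y)$. The choice $x'=\varphi_{s',t}(y)$ shows that $V$ is finite and smooth, and that $U-V$ depends only on $(t,y)$.

In both cases, $p^\e=\rho_\e(t,y)\,a\,e^{-V/\e}$ with smooth $\rho_\e\ge0$, and the first two equations in \eqref{eq:amp} hold. We absorb $\rho_{\e_1}>0$ into $a$. By \eqref{eq:HJ}, a function $be^{-V/\e}$ solves the forward equation if and only if
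\begin{equation}\label{eq:fwd}
\big(\bar Y+\dv f+\eta\cdot L+\tfrac12\bar\Delta V\big)b=\tfrac\e2\textstyle\sum_jL_j^2b .
\end{equation}
Let $T=\frac1{2a}\sum_jL_j^2a$. Using \eqref{eq:fwd} for $b=a$ at $\e_1$ and for $b=\rho_\e a$ at $\e$, we obtain
\[
\bar Y\rho_\e+\eta\cdot\bar X\rho_\e+\e_1T\rho_\e=\frac{\e}{2a}\sum_jL_j^2(\rho_\e a).
\]
Since $Xa=0$, all terms other than the second are annihilated by $X$. Hence so is the second, which equals $\mu\cdot\nu$ with $\nu=g\bar X\rho_\e$. By \eqref{eq:HJ} it is then annihilated by $Y$ too, so it does not depend on $x$. As $N$ is invertible, $\nu=0$, and $|\bar X\rho_\e|^2=\nu\cdot\nabla\rho_\e=0$. Consequently
\[
\bar X\rho_\e=0,\qquad\bar Y\rho_\e=(\e-\e_1)T\rho_\e .
\]
Thus $\rho_\e$ solves a linear equation along every trajectory of \eqref{eq:ode}. It is positive somewhere at each time and $V$ is finite, so it is positive everywhere. With $\psi=\log\rho_{\e_1+1}$ we get $T=\bar Y\psi$, and Lemma~\ref{lem:mono} gives \eqref{eq:form}. Finally, \eqref{eq:form} shows that $p^\e>0$ and $k^\e=-XV$ for all $\e$, so both (i) and (ii) hold.
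\end{IEEEproof}

In the next three sections we assume (i) and keep this notation.

\section{Bracket-generating noise}

In case (c), $X\ell=0$ implies that $\ell$ does not depend on $x$. By \eqref{eq:amp}, neither does $\Delta V$.

\begin{prop}
In case (c), (i) implies (iii).
\end{prop}
\begin{IEEEproof}
Fix $s\in(0,1)$ and $y$, and let $d$ be the Carnot-Carath\'eodory distance of $g(s,\cdot)$. The function $V_\tau(x)=\tau V(s,x;s+\tau,y)$ is the minimum energy on $[0,1]$ for
\[
\dot\xi=\tau f(s+\tau r,\xi)+g(s+\tau r,\xi)u .
\]
Weak compactness gives $\liminf_{\tau\to0}V_\tau(x)\ge\frac12d(x,y)^2$. For $\tau=0$, every control from $x$ to $y$ is an $L^2$ limit of controls with the same end-points at which the end-point map is a submersion \cite[Prop.~3.1]{Inahama}. The implicit function theorem therefore gives $\limsup V_\tau(x')\le\frac12d(x,y)^2$ as $(\tau,x')\to(0,x)$. Thus $V_\tau\to\frac12d(\cdot,y)^2$ pointwise and locally boundedly. It follows that the distribution $\Delta d(\cdot,y)^2$ is constant, and by hypoellipticity $d(\cdot,y)^2$ is smooth.

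In particular $d(x,y)\le C|x-y|$ near $y$. If $\alpha^\top g(s,y)=0$, integration along shortest paths gives $|\alpha^\top(x-y)|\le Cd(x,y)^2$, and hence $\alpha=0$. So $g$ has rank $n$, and $d$ is the distance of the Riemannian metric $(gg^\top)^{-1}$. This metric is complete since $g$ is bounded.

Write $\Delta$ as the Laplace-Beltrami operator plus a vector field $Z$. In normal coordinates at $y$, with radius $r$ and volume density $J=1-\frac16\mathrm{Ric}(x,x)+O(r^3)$,
\[
\Delta(r^2/2)=n+r\,\partial_r\log J+r\langle Z,\partial_r\rangle .
\]
This is constant, so $Z(y)=0$ for every $y$, and then $J=1$. Thus the Ricci curvature vanishes and small balls have Euclidean volume. By the equality case of Bishop's inequality the metric is flat. Being complete and simply connected, the space is Euclidean \cite{Chavel}. Normal coordinates at the origin, chosen smoothly in time, turn $\Delta$ into the standard Laplacian.

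In these coordinates $V\ge0$ has constant Laplacian in $x$. By Liouville's theorem it is a polynomial in $x$ of degree at most two, and hence so are $\mu$ and $\bar YV$. For $t<1$, \eqref{eq:HJ} reads
\[
|\mu|^2=-2\bar YV,\qquad \partial_s\mu+Nf=N\nabla_xV .
\]
The first identity shows that $\mu$ is affine in $x$. The second then shows that the drift is affine.
\end{IEEEproof}

\section{Scalar noise}

In this section we assume only that $[X_i,X_j]=0$, which holds in both cases (a) and (b). For $\theta\in\R^m$, let $\Phi_r(\theta,\cdot)$ be the time-one flow of $\theta\cdot X$ with the time variable frozen at $r$. This is an action of $\R^m$ on $\R^n$.

\subsection{Statistics of the bridge}

We first remove $\psi$ from \eqref{eq:form} by letting $\e\to\infty$.

\begin{prop}\label{prop:liouville}
Under (i), if the $X_i$ commute, then $\psi$ is constant and
\begin{equation}\label{eq:amp2}
\bar X_j\ell=-\dv g_j,\qquad \bar Y\ell=-\dv f-\tfrac12\bar\Delta V .
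\end{equation}
\end{prop}
\begin{IEEEproof}
Following Doss and Sussmann \cite{Doss,Sussmann}, write the solution of \eqref{eq:sde} from $(s,y)$ as $\xi(r)=\Phi_r(\theta(r),\gamma(r))$, with $\theta(r)=\sqrt\e\,(w(r)-w(s))$. Then
\[
\dot\gamma=(\partial\Phi_r/\partial\gamma)^{-1}\big(f(r,\Phi_r)-\partial_r\Phi_r\big),
\]
and the right side is a continuous function of $(r,\theta,\gamma)$ that does not involve $\e$. Given a ball $O$ centered at $y$, there is therefore $\delta>0$ such that $\xi(t)\in O$ whenever $t-s\le\delta$ and $\sup_{[s,t]}|\theta|\le\delta$. The last event has probability at least $c\,e^{-C\e(t-s)}$, where $c,C>0$ depend only on $\delta$ and $m$.

Let $O'$ be a ball centered at $y'$ and let $0<s'<t'\le1$. For $\e>\e_1$, \eqref{eq:form} gives
\begin{align*}
c\,e^{-C\e(t-s)}&\le c_\e\,e^{(\e-\e_1)\sup_O\psi(t,\cdot)}\int_Oa(s,y;t,z)\,dz,\\
1&\ge c_\e\,e^{(\e-\e_1)\inf_{O'}\psi(t',\cdot)}\int_{O'}p^{\e_1}(s',y';t',z)\,dz .
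\end{align*}
Eliminating $c_\e$ and letting $\e\to\infty$ yields $\sup_O\psi(t,\cdot)\ge\inf_{O'}\psi(t',\cdot)-C(t-s)$. Let $s\uparrow t$ and then shrink the balls. We get $\psi(t,y)\ge\psi(t',y')$ for any two points, so $\psi$ is constant.

By \eqref{eq:amp}, $\sum_jL_j^2a=0$. Consider the positive function
\[
\theta\mapsto a\big(s,x;t,\Phi_t(\theta,y)\big)\det\frac{\partial\Phi_t(\theta,y)}{\partial y}.
\]
Differentiating it in $\theta_j$ replaces $a$ by $L_ja$. Hence it is harmonic on $\R^m$, and therefore constant. Thus $L_ja=0$, which is the first equation in \eqref{eq:amp2}. The second follows from \eqref{eq:fwd} with $b=a$.
\end{IEEEproof}

We absorb $\psi$ into $c_\e$ and introduce the $m\times m$ matrices
\[
H_{ij}=X_iX_jV,\qquad M_{ij}=X_i\bar X_jV=X_i\eta_j,\qquad\bar H_{ij}=\bar X_i\bar X_jV .
\]
Below, $|M|$ is the Frobenius norm. Differentiating \eqref{eq:HJ} twice gives, for any vector fields $Z,Z'$ acting on $x$,
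\begin{align}
(\bar Y+\eta\cdot\bar X)\,ZZ'V&=-Z\eta\cdot Z'\eta,\label{eq:ric}\\
(Y-XV\cdot X)\,\bar H&=M^\top M .\label{eq:ric2}
\end{align}

\begin{prop}\label{prop:second}
Under (i), if the $X_i$ commute, then $XM=\bar XM=0$ and $H\ge0$. Moreover, $H$ does not depend on $y$; $\ell$, $\bar H$ and $M^\top M$ do not depend on $x$; and $|M|$ and $\Delta V$ depend only on $(s,t)$.
\end{prop}
\begin{IEEEproof}
By \eqref{eq:amp} and \eqref{eq:amp2},
\[
\bar X\Delta V=2Y\bar X\ell=0,\qquad X\bar\Delta V=-2\bar YX\ell=0 .
\]
Hence \eqref{eq:ric} and \eqref{eq:ric2} give $\bar Y\Delta V=-|M|^2$ and $Y\bar\Delta V=|M|^2$. By Lemma~\ref{lem:mono}, $\Delta V$ does not depend on $y$ and $\bar\Delta V$ does not depend on $x$. Therefore
\[
|M|^2=-\partial_t\Delta V=\partial_s\bar\Delta V
\]
depends on neither. Since the $X_i$ commute, $\Delta M_{ij}=X_i\bar X_j\Delta V=0$, and so $0=\Delta|M|^2=2\sum_k|X_kM|^2$. Thus $XM=0$, and likewise $\bar XM=0$.

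These identities say that $\bar XH=0$ and $X\bar H=0$. Hence $\bar YH=-MM^\top$ and $Y\bar H=M^\top M$. Apply Lemma~\ref{lem:mono} to $\theta^\top H\theta$ and $\theta^\top\bar H\theta$. It shows that $H$ does not depend on $y$, and that $\bar H$ and $M^\top M=\partial_s\bar H$ do not depend on $x$.

We may therefore evaluate $H$ at $y=\varphi_{t,s}(x)$. There $V$ has a minimum in $x$, so $H\ge0$. Then $Y\ell=\frac12\operatorname{tr}H\ge0$, and by Lemma~\ref{lem:mono} $\ell$ does not depend on $x$. Neither does $\Delta V=2\partial_s\ell$.
\end{IEEEproof}

\subsection{SDE representation}

\begin{prop}\label{prop:lin}
Under (i), suppose that the $X_i$ commute and that $M$ depends only on $(s,t)$. Then, for times in $(0,1)$, there are global coordinates in which each $X_i$ is independent of the state and the drift is affine.
\end{prop}
\begin{IEEEproof}
We use the terminal costate for a fixed target as the new state. Let
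\[
S(s,x)=V(s,x;1,0),\qquad z(s,x)=\mu(s,x;1,0),\qquad\tilde Y=Y-XS\cdot X .
\]
By \eqref{eq:HJ}, $\tilde Yz=0$ and $\tilde Y\eta=M^\top X(V-S)$.

We claim that, for each of the fields $Z=\operatorname{ad}_{\tilde Y}^kX_j$, both $Z\eta$ and $ZX(V-S)$ depend only on $(s,t)$. For $k=0$, $Z\eta$ is a row of $M$. Suppose that $Z\eta$ depends only on $(s,t)$. Then $\bar X(ZX_iV)=ZX_i\eta=0$, and by \eqref{eq:ric}
\[
\bar Y(ZX_iV)=-Z\eta\cdot X_i\eta=:-\kappa(s,t).
\]
By Lemma~\ref{lem:mono}, $ZX_iV-\int_t^1\kappa(s,r)dr$ does not depend on $(t,y)$, so it equals $ZX_iS$. Hence $ZX(V-S)$ depends only on $(s,t)$, and so does
\[
[\tilde Y,Z]\eta=\partial_s(Z\eta)-M^\top ZX(V-S).
\]
The claim follows by induction.

Taking the $y$-gradient of $ZX_iV$ gives $Z(X_iz)=0$ for all these $Z$. Condition (H2) is unaffected by replacing $Y$ with $\tilde Y$, so the Lie algebra generated by these fields spans $\R^n$ at every point. Therefore $X_iz=b_i(s)$ depends on time only. Let $b=[b_1,\dots,b_m]$.

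The map $z(s,\cdot)$ is a diffeomorphism onto an open set $\Omega_s$. The flows $\Phi_s$ show that $\Omega_s$ is invariant under translations by the range of $b(s)$. The optimal trajectories to $(1,0)$ show that $\Omega_s\subset\Omega_{s'}$ for $s<s'<1$. Moreover, the ranges of $b(r)$ over any open time interval span $\R^n$. Otherwise some $\alpha^\top z$, $\alpha\ne0$, would be annihilated there by $X$ and $\tilde Y$, and would be constant. Together these facts give $\Omega_s=\R^n$.

In the coordinates $z$ we have $\tilde Y=\partial_s$ and $X=b^\top\nabla$. Thus
\[
Y=\partial_s+(bb^\top\nabla S)\cdot\nabla,\qquad\partial_sS+\tfrac12|b^\top\nabla S|^2=0 ,
\]
and it remains to show that $S$ is quadratic. The gradient of the last equation is $Y\nabla S=0$. Hence the flow of the drift from time $s$ to time $t<1$ is
\[
z\mapsto z+G\nabla S(s,z),\qquad G=\int_s^tbb^\top dr>0 .
\]
The divergence of the drift is $\Delta S$, which depends on time only by Proposition~\ref{prop:second}. So $\det(I+G\nabla^2S(s,z))$ is positive and independent of $z$. The symmetric matrix $I+G^{1/2}\nabla^2S\,G^{1/2}$ is nonsingular for all $t$ and tends to $I$ as $t\downarrow s$, so it is positive definite.

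Consequently $\frac12z^\top G^{-1}z+S(s,z)$ is a smooth convex function on $\R^n$ whose Hessian has constant positive determinant. By the theorem of J\"orgens, Calabi and Pogorelov \cite{Pogorelov}, such a function is a quadratic polynomial.
\end{IEEEproof}

If $m=1$, then $M$ is a continuous function of $(x,y)$ with constant modulus, so it depends only on $(s,t)$. This proves Theorem~\ref{thm:main} in case (b).

\section{Additive noise}

Now let $g=B(t)$, with any number of columns and no condition on its rank. Proposition~\ref{prop:second} still allows $M$ to rotate with $(x,y)$, and this is what we must exclude. Since $f_x$ is bounded, \eqref{eq:adj} gives
\begin{equation}\label{eq:comp}
C^{-1}|\mu|\le|\nabla_xV|\le C|\mu| .
\end{equation}

\subsection{Statistics of the bridge}

The first lemma identifies $a$ with the Van Vleck amplitude.

\begin{lemma}\label{lem:det}
Under (i), in case (a), $\det N$ is bounded in $x$ for fixed $(s,t,y)$.
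\end{lemma}
\begin{IEEEproof}
Fix $r\in(s,t)$ and let $\Psi(z)=V(s,x;r,z)+V(r,z;t,y)$. This function tends to infinity with $|z|$. Its unique minimizer is the point $z_*(x,y)$ of the optimal trajectory at time $r$. Differentiating $\mu(s,x;t,y)=\mu(r,z_*;t,y)$ in $x$, and $\nabla\Psi(z_*)=0$ in $y$, gives
\[
N=-(\partial z_*/\partial y)^\top\,\nabla^2\Psi(z_*)\,(\partial z_*/\partial x).
\]
In particular the minimum is non-degenerate. Put $a_1=a(s,x;r,z_*)$ and $a_2=a(r,z_*;t,y)$. Laplace's method, applied to the Chapman-Kolmogorov equation for $p^\e=c_\e ae^{-V/\e}$, gives
\[
\frac{a}{a_1a_2}\sqrt{\det\nabla^2\Psi(z_*)}=\lim_{\e\to0}c_\e(2\pi\e)^{n/2}=:c_0 .
\]
The point $z_*$ is obtained from $x$ by the flow of $f-B\,XV$, and from $y$ by the backward flow of $f+B\eta$. These fields have divergences $\dv f-\Delta V$ and $\dv f+\bar\Delta V$. By \eqref{eq:amp} and \eqref{eq:amp2},
\[
\det\frac{\partial z_*}{\partial x}=\frac{a^2}{a_2^2}\exp\int_s^r\dv f,\qquad
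\det\frac{\partial z_*}{\partial y}=\frac{a^2}{a_1^2}\exp\int_r^t\dv f,
\]
with the integrals taken along the optimal trajectory. Thus $|\det N|=c_0^2a^2\exp\int_s^t\dv f$. Here $\dv f$ is bounded and $a$ does not depend on $x$.
\end{IEEEproof}

We say that a function is affine \emph{along} a subspace if it is affine on each translate of that subspace.

\begin{lemma}\label{lem:growth}
Under (i), in case (a), fix $s$ and a subspace $E\subset\R^n$ along which $\eta(s,\cdot\,;t,y)$ is affine for all $(t,y)$. Then $\mu$ is affine along $E$, $\nabla_xV$ grows at most linearly on each translate of $E$, and $Z\eta\cdot Z'\eta$ is independent of $(x,y)$ for $Z,Z'\in E$.
\end{lemma}
\begin{IEEEproof}
For $Z\in E$ we have $\bar X(ZZV)=ZZ\eta=0$, and $\bar Y(ZZV)=-|Z\eta|^2$ by \eqref{eq:ric}. By Lemma~\ref{lem:mono}, $ZZV$ does not depend on $y$. Hence $ZZ\mu=0$, and \eqref{eq:comp} gives the bound on $\nabla_xV$.

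Also $|Z\eta|^2=-\partial_tZZV$ does not depend on $y$, and it is constant along $E$. For $F=V(s,\cdot\,;t,y)-V(s,\cdot\,;t',y)$ we have $ZZF=\int_t^{t'}|Z\eta|^2$. So $\nabla F(x+\theta Z)$ is a quadratic polynomial in $\theta$ with leading coefficient $\frac12\nabla ZZF(x)$. As it grows at most linearly, this coefficient vanishes. Differentiate in $t'$ and polarize.
\end{IEEEproof}

\subsection{SDE representation}

\begin{prop}
Under (i), in case (a), $M$ depends only on $(s,t)$ and $f$ is affine in $x$.
\end{prop}
\begin{IEEEproof}
\emph{Step 1: $H$ and $MM^\top$ depend only on $(s,t)$.} Since $XM=0$, Lemma~\ref{lem:growth} applies to the range of $B(s)$, and gives the claim for $MM^\top$. The matrix $H\ge0$ has constant trace, so it is bounded. Also $\Delta H_{ij}=X_iX_j\Delta V=0$. By Liouville's theorem $H(x+B\theta)$ is constant in $\theta$, so $V(x+B\theta)$ is quadratic in $\theta$. Its $x$-gradient grows at most linearly, whence $\nabla_xH=0$.

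\emph{Step 2: the fields $Z_i=[Y,X_i]$ do not depend on $x$.} The function $\mu(s,x+B(s)\theta)$ is affine in $\theta$ for all $(s,x)$. Differentiation shows that $N$ and $\partial_s\mu+N\dot B\theta$, evaluated at $x+B\theta$, are affine in $\theta$. By Lemma~\ref{lem:det} the polynomial $\det N$ is then a nonzero constant, so $N^{-1}$ is polynomial in $\theta$. By \eqref{eq:HJ},
\[
f=N^{-1}\Big(\textstyle\sum_i(X_iV)X_i\mu-\partial_s\mu\Big),
\]
so $f(s,x+B\theta)$ is a polynomial in $\theta$ of degree at most $n+1$. The same is true of $f_x(s,x+B\theta)$, which is bounded and hence constant in $\theta$. By symmetry of second derivatives, $f_xB$ does not depend on $x$. The $Z_i$ are the columns of $\dot B-f_xB$. In particular, all the $X_i$ and $Z_j$ commute.

\emph{Step 3: $\eta$ is affine along the span of the $X_i$ and $Z_i$.} Write $M_j=X_j\eta$ for the rows of $M$. Applying $X_j$ to $Y\eta=M^\top XV$ gives
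\begin{equation}\label{eq:Zeta}
Z_j\eta=(YM-HM)_j .
\end{equation}
Applying $X_i$ to \eqref{eq:Zeta} gives $Z_jM_i=-Z_iM_j$. Thus $Z_kZ_iM_j$ is symmetric in $(k,i)$ and skew in $(i,j)$, and any such array vanishes. So $M$ is affine along the $Z_i$. Since it is bounded, $Z_iM=0$.

Let $W_i=[Y,Z_i]$. Applying $Z_i$ to \eqref{eq:Zeta} now gives $Z_iZ_j\eta=-W_iM_j$. The array $W_iM_j\cdot M_k$ is therefore symmetric in $(i,j)$. It is skew in $(j,k)$ by Step 1, so $(W_iM)M^\top=0$. Moreover $W_iM$ vanishes on $\ker M=\ker M^\top M$, because this subspace does not depend on $x$. Hence $W_iM=0$ and $Z_iZ_j\eta=0$, which proves the claim.

\emph{Step 4: $M$ depends only on $(s,t)$.} By Step 3, Lemma~\ref{lem:growth} and \eqref{eq:Zeta}, $(YM-HM)M^\top$ is independent of $(x,y)$. By Step 1 so is $K=(YM)M^\top$. Fix $(t,y)$ and an open $s$-interval on which $MM^\top$ has constant rank. There the orthogonal projection $\pi=M^\top(MM^\top)^+M$ onto $(\ker M)^\perp$ is a smooth function of $s$ alone, where $^+$ denotes the pseudoinverse. From $M=M\pi$ we get
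\[
YM=K(MM^\top)^+M+M\dot\pi .
\]
Since $XM=0$, $M$ solves one and the same linear equation along every trajectory of \eqref{eq:ode}. Any two states can be steered to a common one in arbitrarily short time, so $M$ does not depend on $x$. Such intervals have dense union, and the conclusion extends to all $s$ by continuity.

Now $H$, $M$ and $\bar H$ are all independent of $x$. Therefore $\nabla_xV$, evaluated at $(x+B(s)\theta,\,y+B(t)\theta')$, is affine in $(\theta,\theta')$. By \eqref{eq:comp}, $\mu$ grows at most linearly in $(\theta,\theta')$. But, because $XM=\bar XM=0$,
\[
\mu(\theta,\theta')-\mu(\theta,0)-\mu(0,\theta')+\mu(0,0)=\nabla_y(\theta^\top M\theta').
\]
Hence $\nabla_yM=0$.

\emph{Step 5: $f$ is affine.} By Proposition~\ref{prop:lin} the system is linear in suitable coordinates. So the fields $\operatorname{ad}_Y^kX_i$ commute (cf.\ \cite{Krener73}) and, by (H2), span $\R^n$. Suppose that one of them, $Z$, does not depend on $x$, as is the case for $k=0$. Then $[Y,Z]=\dot Z-f_xZ$, and
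\[
0=[Z,[Y,Z]]=-ZZf .
\]
Thus $f_x$ is affine along $Z$ and bounded, so $Zf_x=0$. This means that $f_xZ$, and hence $[Y,Z]$, does not depend on $x$. By induction this holds for a spanning set of constant fields $Z$. Therefore $f_x$ does not depend on $x$.
\end{IEEEproof}

Since an affine drift with additive noise clearly satisfies (iii), the proof of Theorem~\ref{thm:main} is complete. It has the following consequence for the semiclassical formula.

\begin{cor}
Assume (H1) and (H2), with additive or scalar noise. Suppose that $p^\e=c_\e\,a\,e^{-V/\e}>0$ for two values of $\e$, with constants $c_\e$ and the same function $a(s,x;t,y)$. Then (iii) holds.
\end{cor}
\begin{IEEEproof}
We may take $a>0$. The two identities show that $V$ and $a$ are smooth. By \eqref{eq:HJ} the backward equation reads
\[
Ya-XV\cdot Xa-\tfrac12a\,\Delta V+\tfrac\e2\Delta a=0 .
\]
As it holds for two values of $\e$, $\Delta a=0$. So $\theta\mapsto a(s,\Phi_s(\theta,x);t,y)$ is positive and harmonic, and $Xa=0$. Thus $k^\e=-XV$ at both intensities, which is (ii).
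\end{IEEEproof}

\section{Illustrative examples}\label{sec:ex}

\emph{Inertial particles.} Consider $dx=v\,dt$, $dv=F(t,x,v)\,dt+\sqrt\e\,dw$ in any dimension, with a force for which (H1) holds. Condition (H2) is automatic. By Theorem~\ref{thm:main}, minimum-energy feedback generates all the bridges exactly when $F$ is affine in $(x,v)$.

\emph{Coordinates are needed in cases (b) and (c).} The equation $d\xi=\sqrt\e\,(2+\sin\xi)\circ dw$ is nonlinear, but it satisfies (iii) with $z=\int_0^xdr/(2+\sin r)$.

\emph{One target is not enough.} In the plane, let $g=I$ and $f(x)=\omega(|x|^2)(-x_2,x_1)$, with $\omega$ smooth and compactly supported. The drift does not affect $|\xi|$. Hence $p^\e(s,x;t,0)$ and $V(s,x;t,0)$ are those of Brownian motion. The minimum-energy feedback $-\xi/(t-r)$ generates every bridge that ends at the origin, although $f$ is nonlinear.

\emph{Gaussian bridges are not enough.} The bridges of $d\xi=\tanh\xi\,dt+dw$ are Brownian bridges \cite{BL}. Without noise, the bridge feedback produces straight lines, whereas minimum-energy trajectories solve $\ddot\xi=\tanh\xi/\cosh^2\xi$.

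\emph{Nonlinear local solutions.} Take the triple integrator $Y=\partial_t+x_1\partial_2+x_2\partial_3$, $X=\partial_1$, with its Gaussian density $p^\e$. On the region $x_2>0$, use $x_3$ as the clock (cf.\ \cite{SF}), so that the fields become $\hat Y=Y/x_2$ and $\hat X=X/\sqrt{x_2}$. Since $\hat Y+\frac\e2\hat X^2=(Y+\frac\e2X^2)/x_2$, the function $y_2p^\e$ solves both Kolmogorov equations of the new system for all $\e$, and $\e\hat X\log(y_2p^\e)$ does not depend on $\e$. Yet
\[
[\hat X,[\hat Y,\hat X]]=-x_2^{-3}\partial_1\ne0,
\]
so no change of state coordinates makes the new system linear. Such a clock cannot increase along all trajectories in the whole space, which is the content of Lemma~\ref{lem:mono}.

\section{Conclusion}

Under (H1) and (H2), if minimum-energy feedback generates all bridges at one noise intensity, then it does so at every intensity. For additive, scalar, or bracket-generating noise, this property characterizes linear systems up to a change of coordinates. Within these classes the construction in \cite{CG} therefore cannot be extended. We have not settled the case of several state-dependent noise fields that are not bracket generating. For non-commuting fields the Liouville argument of Proposition~\ref{prop:liouville} is missing, and for commuting fields it remains to control the rotation of $M$.

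\end{document}
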